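# Iterative Magnitude Pruning with More Features than Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether iterative magnitude pruning (IMP) recovers a sparse signal from a fixed design with more features than data. On incoherent tight frames we find the exact worst-case threshold: a signal with $k$ entries of equal magnitude is always recovered when $n/p>(\sqrt k-1)/(\sqrt k+1)$, and this ratio cannot be lowered. On general designs the critical pairwise incoherence is $2/\sqrt{(k-1)p}$. We then follow IMP on Kerdock frames, which have the smallest possible incoherence. There it loses a 2-sparse signal on every support, without any noise, although one-shot pruning succeeds.

## 1 Introduction

Frankle and Carbin [10] found sparse, trainable sub-networks by repeatedly training a network, deleting its smallest weights and rewinding the rest. Elesedy, Kanade and Teh [9] began the study of this procedure in linear models. They argued that, for weakly correlated features, IMP follows the *alignment heuristic*: it removes the feature least correlated with the targets. They also gave a support recovery theorem under a condition on the nullspace of the feature covariance.

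Pruning is usually applied to models with more parameters than data, where the covariance is singular. The analysis of the heuristic in [9] assumes an invertible covariance, and the nullspace condition turns out to force one (Example 1). So what does IMP do when there is a nullspace? In particular, does weak correlation between features still protect the relevant ones?

We show that it does so only up to a limited amount of overparameterisation, which we compute exactly (Theorems 6 and 7). No choice of normalised features gives IMP the uniform guarantees of compressive sensing (Theorem 8). Our main result, Theorem 9, concerns a standard design of optimal incoherence. On it, retraining drives the weight of a relevant feature to zero, even though its alignment exceeds that of every irrelevant feature by a factor of order $\sqrt n$.

We study the algorithm of [9] with zero initialisation and gradient flow on the squared loss run to convergence, as in their recovery theorem. It then takes the following form.

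> **Algorithm 1: IMP for a $k$-sparse signal**
>
> 1. Set $A=[p]$.
> 2. Let $w^A$ be the least-squares solution of minimum norm supported on $A$.
> 3. If $|A|=k$, return $w^A$. Otherwise remove from $A$ an index minimising $|w_i^A|$ and go to step 2.

### 1.1 Related Work

The closest guarantees are those of [9] and of Ament and Gomes [1]. The latter prove recovery by Algorithm 1 under a bound on the noise, building on the analysis of backward regression in [7]. They require full column rank and point to this as the obstacle to compressive sensing. We know of no earlier support recovery guarantee for IMP on deterministic singular designs.

Srinivas et al. [12] show in a small regression example that an adversarial signal can defeat one-shot magnitude pruning. Theorems 7(ii) and 8 also exploit the first round of training. The failures in Theorems 6 and 9 are different, since the first round ranks the features correctly and iteration causes the error. One-shot pruning with random designs is analysed in [11], and IMP with random features in [14].

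Our benchmark is the classical fact that basis pursuit and orthogonal matching pursuit recover every $k$-sparse signal when the pairwise incoherence is below $1/(2k-1)$, whatever the number of features [8, 13].

We borrow several tools. Theorem 5 uses the reflection argument behind Buzano's inequality [2], and Theorem 8 uses the standard trace bound on rank. Kerdock frames are constructed in [3] and serve as sensing matrices in [4]; their fourth moments (Lemma 10) are known. The drift estimate in Lemma 12 is in the spirit of the analysis of herding [5].

### 1.2 Setup and Notation

The features are unit vectors $\phi_1,\dots,\phi_p\in\mathbb R^n$, forming the columns of $\Phi$. This is the normalisation of [9, Section 2], with the factor $1/\sqrt n$ absorbed into the features and targets. We write $\Sigma=\Phi^\top\Phi$ and call $\delta=\max_{i\ne j}|\Sigma_{ij}|$ the pairwise incoherence. Unmarked norms are Euclidean.

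The targets are $y=\Phi s$, where $s$ has support $S$ of size $k$ and $s_{\min}=\min_{j\in S}|s_j|$. Features in $S$ are *relevant*. IMP *recovers* $s$ if it returns $s$ however ties are broken, and *fails* if it does not return $s$ under any tie-breaking.

Let $\Pi_A$ be the orthogonal projection onto the null vectors of $\Phi$ supported on $A$, and let $\Pi=\Pi_{[p]}$. As long as $A\supseteq S$,
$$w^A=s-\Pi_As. \tag{1}$$

The design is a *tight frame* if $\Phi\Phi^\top=(p/n)I$. In that case $\Pi=I-(n/p)\Sigma$, and the first weights are proportional to the alignments $\langle\phi_i,y\rangle$. One-shot pruning then coincides with the alignment heuristic, and it selects $S$ whenever $2\delta\|s\|_1<s_{\min}$.

## 2 Warm Up: The Effect of a Nullspace

**Example 1 (Orthogonal nullspace property).** The recovery theorem of [9] assumes that the nullspace of $\Sigma$ is orthogonal to the cone $\{x:\|x_{S^c}\|_1\le\|x_S\|_1\}$. For $j\in S$, this cone contains $e_j$ and every $e_j+e_i$. It therefore spans $\mathbb R^p$, so the assumption holds only if $\Sigma$ is invertible.

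**Example 2 (A vanishing weight).** Removing a feature of weight zero leaves the minimum-norm solution unchanged. Suppose IMP reaches a set $A$ with $w_j^A=0$ for some $j\in S$. It then removes only zero weights until it either removes $j$ or stops. In both cases it fails.

**Example 3 (Some irrelevant weight is small).** Suppose $(k-1)\delta<1$ and $A\supsetneq S$. Put $T=A\setminus S$, $w=w^A$ and $v=s-w$. By (1), $v\perp w$ and $\Sigma v=0$. These give, respectively,
$$\|w_T\|^2=\langle v_S,w_S\rangle,\qquad (1-(k-1)\delta)\|v_S\|_\infty\le\delta\|w_T\|_1. \tag{2}$$
Since $\|w_T\|^2\ge\|w_T\|_1\min_{i\in T}|w_i|$ and $\|w\|\le\|s\|$, we get
$$\min_{i\in T}|w_i|\le\frac{\delta\|w_S\|_1}{1-(k-1)\delta}\le\Delta:=\frac{\delta\sqrt k\,\|s\|}{1-(k-1)\delta}. \tag{3}$$
When $k=1$ the relevant weight is non-zero, because $\langle w,s\rangle=\|w\|^2>0$. The first inequality in (3) then shows that IMP recovers every 1-sparse signal whenever $\delta<1$.

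## 3 Support Recovery with Singular Covariance

By Example 3, it is enough to keep the relevant weights above $\Delta$. The following quantity bounds them from below throughout the run.

**Definition 4 (Nullspace margin).** The nullspace margin of $s$ is
$$\gamma(s)=\min_{j\in S}\Big\{|s_j|-\tfrac12\operatorname{sign}(s_j)\langle\Pi e_j,\Pi s\rangle-\tfrac12\|\Pi e_j\|\,\|\Pi s\|\Big\}.$$

For invertible $\Sigma$ the margin is $s_{\min}$.

**Theorem 5 (Recovery with a nullspace).** If $(k-1)\delta<1$ and $\gamma(s)>\Delta$, then IMP recovers $s$.

*Proof.* Let $A\supseteq S$. The map $2\Pi_A-I$ is an isometry, so for all $a,b$,
$$\langle a,\Pi_Ab\rangle\le\tfrac12\langle a,b\rangle+\tfrac12\|a\|\|b\|.$$
Take $a=\operatorname{sign}(s_j)\Pi e_j$ and $b=\Pi s$. Since $\Pi\Pi_A\Pi=\Pi_A$, equation (1) gives $|w_j^A|\ge\gamma(s)$ for all $j\in S$. By (3), every iteration removes an irrelevant feature. The run ends at $A=S$, whose features are independent because $(k-1)\delta<1$. ∎

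In the next two theorems we fix the $k\ge2$ non-zero entries of $s$ and let the design vary. The first shows that the margin gives the exact threshold for tight frames.

**Theorem 6 (Critical overparameterisation).** Let
$$\alpha_*=\frac{\|s\|-s_{\min}}{\|s\|+s_{\min}}.$$

(i) For each $\alpha>\alpha_*$ there is $\delta_0>0$ such that IMP recovers $s$ on every tight frame with $n/p\ge\alpha$ and $\delta\le\delta_0$.

(ii) For each dyadic rational $\alpha\in(0,\alpha_*]$ and each $\delta_0>0$, there is a tight frame with $n/p=\alpha$ and $\delta\le\delta_0$ on which IMP fails.

*Proof.* Substituting $\Pi=I-(n/p)\Sigma$ into Definition 4 gives
$$\gamma(s)\ge\tfrac12\big[(1+n/p)s_{\min}-(1-n/p)\|s\|\big]-O(\sqrt\delta),$$
with a constant depending only on the entries of $s$. Since $\Delta=O(\delta)$, part (i) follows from Theorem 5.

For (ii), we first note that tight frames of ratio $\alpha$ exist with arbitrarily small incoherence. Choose $\alpha N$ random rows of a Hadamard matrix of order $N=2^r$ and normalise the columns. Hoeffding's inequality for sampling without replacement and a union bound give incoherence $O(\sqrt{\log N/(\alpha N)})$ with positive probability.

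Take $S=[k]$. Replacing $s$ by $-s$ if needed, let $s_j=s_{\min}$. On the unit sphere of $\mathbb R^k$, the function $h\mapsto h_j\langle h,s_S\rangle$ takes every value in $[0,(s_j+\|s\|)/2]$. As $\alpha\le\alpha_*$, we can choose a unit vector $h$ with
$$(1-\alpha)h_j\langle h,s_S\rangle=s_j. \tag{4}$$
Extend it to an orthonormal basis $h^1=h,h^2,\dots,h^k$.

Place tight frames $F_1,\dots,F_k$, each of ratio $\alpha$ and incoherence at most $\delta_0$, in mutually orthogonal spaces. Pick $\psi_l\in F_l$ for each $l$. In the union of the frames, replace $\psi_1,\dots,\psi_k$ by the relevant features
$$\phi_i=\sum_{l=1}^k h_i^l\psi_l,\qquad i\in[k].$$
This orthogonal change preserves unit norms, tightness and the bound on incoherence. In the coordinates $c_l=\langle h^l,w_S\rangle$, training on any $A\supseteq S$ splits into $k$ separate problems. The $l$-th has the 1-sparse target $\langle h^l,s_S\rangle\psi_l$ in $F_l$.

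Initially $c_1=\alpha\langle h,s_S\rangle$, so some irrelevant weight in $F_1$ is non-zero. Let $\mu>0$ be the smallest magnitude of such a weight. It does not depend on $F_2,\dots,F_k$, which we now choose to have incoherence below $\mu/\|s\|$.

By (3) with $k=1$, as long as any irrelevant feature of $F_2,\dots,F_k$ survives, one of them has weight smaller than $\mu$ in magnitude. Unless IMP has already pruned a relevant feature, it therefore removes all of these while taking only zero weights from $F_1$. At that point $c_1$ is unchanged and $c_l=\langle h^l,s_S\rangle$ for $l\ge2$. Hence
$$w_S=s_S-(1-\alpha)\langle h,s_S\rangle h.$$
By (4) we have $w_j=0$, and Example 2 applies. ∎

For entries of equal magnitude, $\alpha_*=(\sqrt k-1)/(\sqrt k+1)$. With nine relevant features, for instance, IMP can already fail at $p=2n$, however small the incoherence. We next drop tightness and ask what incoherence alone can guarantee.

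**Theorem 7 (Critical incoherence).** Let $c_*=2s_{\min}/\sqrt{\|s\|^2-s_{\min}^2}$ and fix $c>0$. For all large $p$ the following hold.

(i) If $c<c_*$, then IMP recovers $s$ on every design with $\delta\le c/\sqrt p$.

(ii) If $c>c_*$ and $\|s\|_\infty\le2s_{\min}$, then IMP fails on some design with $\delta\le c/\sqrt p$ and $n=p-1$.

*Proof.* For (i), use the notation of Example 3 and suppose $|w_j|\le\Delta$ for some $j\in S$. Row $j$ of $\Sigma v=0$ gives
$$|s_j|-\Delta\le|v_j|\le\delta\sqrt k\,\|s\|+c\|w_T\|.$$
By (2),
$$\|w_T\|^2=\sum_{l\in S}w_l(s_l-w_l)\le\tfrac14(\|s\|^2-s_j^2)+\Delta|s_j|.$$
Both $\delta$ and $\Delta$ tend to zero as $p$ grows, so these inequalities contradict $c<c_*$ for large $p$. All relevant weights therefore stay above $\Delta$, and we conclude as in Theorem 5.

For (ii), let $|s_j|=s_{\min}$, $N=p-k$ and $t=\sqrt{(\|s\|^2-s_j^2)/(4N)}$. Define
$$v_j=s_j,\qquad v_l=s_l/2\quad(l\in S\setminus\{j\}),\qquad v_i=t\quad(i\notin S).$$
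Take the relevant features orthonormal and put $b=(Nt)^{-1}\sum_{l\in S}v_l\phi_l$. Let $z_i$, $i\notin S$, be the unit vertices of a centred regular simplex in an orthogonal copy of $\mathbb R^{N-1}$. Set
$$\phi_i=-b+\sqrt{1-\|b\|^2}\,z_i,\qquad i\notin S.$$
Inner products between irrelevant features are $O(1/p)$. Those between relevant and irrelevant features have magnitude $|v_l|/(Nt)\le c_*/\sqrt N$. So $\delta\le c/\sqrt p$ for large $p$.

The nullspace is spanned by $v$, and $\langle v,s-v\rangle=0$. Thus $\Pi s=v$, and the first weight vector has $w_j=0$. Example 2 applies. ∎

For equal magnitudes the critical incoherence is $2/\sqrt{(k-1)p}$, whereas $1/(2k-1)$ suffices for basis pursuit. One might hope to do better with a carefully chosen design. The next result limits every design.

**Theorem 8 (A quadratic barrier).** Let $k\ge2$ and $R\ge2$. Suppose IMP recovers every signal with at most $k$ non-zero entries, all of magnitude in $[1,R]$. Then
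$$n\ge\tfrac19\min\Big\{(k-1)^2R^2,\ \frac p{\log_2(2p)}\Big\}.$$

*Proof.* The first weight vector is $Ps$, where $P=I-\Pi$. Since $P\succeq\Sigma/p$, its diagonal lies in $[1/p,1]$. Choose a set $J$ of at least $p/\log_2(2p)$ indices whose diagonal entries agree within a factor of two. Then $|P_{jl}|\le\sqrt2P_{jj}$ for $j,l\in J$.

Fix $j\in J$ and list the numbers $|P_{jl}|$, $l\in J\setminus\{j\}$, in decreasing order. We claim that the first $k-1$ sum to less than $P_{jj}/R$. Otherwise, the shortest initial segment reaching this value has sum $\sigma\in[P_{jj}/R,RP_{jj}]$. Choose $a,b\in[1,R]$ with $aP_{jj}=b\sigma$. Set $s_j=a$, and set $s_l=-b\operatorname{sign}(P_{jl})$ on the segment. Then $(Ps)_j=0$, so IMP fails by Example 2.

The claim implies that every later entry of the list is below $P_{jj}/((k-1)R)$. Hence
$$\sum_{l\in J}P_{jl}^2\le P_{jj}^2\Big(\frac54+\frac{|J|}{(k-1)^2R^2}\Big).$$
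The result follows from $n\ge\operatorname{rank}P_{JJ}\ge(\operatorname{tr}P_{JJ})^2/\|P_{JJ}\|_F^2$. ∎

In particular, restricted isometry cannot give IMP a uniform guarantee with $n=O(k\log p)$, even for signals whose entries agree within a factor of two.

## 4 IMP on Kerdock Frames

The failures above were arranged by tuning the design or the signal. We now give one that needs no tuning.

For $n=4^r$ there are $\kappa=n/2+1$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have inner product $\pm1/\sqrt n$ [3]. We call the union of any such family a *Kerdock frame*. It is a tight frame with $p=\kappa n$ and $\delta=1/\sqrt n$. By the orthoplex bound [6], no $p$ unit vectors in $\mathbb R^n$ have smaller incoherence.

**Theorem 9 (Failure at optimal incoherence).** There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\beta$ with $0<|\beta|<1$, and let $n$ be sufficiently large. Let $\phi_1,\phi_2$ be any two features of a Kerdock frame, and suppose that either

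(i) $y=\phi_1+\beta\phi_2$, or

(ii) $\|y-\phi_1\|\le\varepsilon_0$.

Then, however ties are broken, the first $2p/3$ iterations of IMP remove every feature $j$ with
$$\langle\phi_j,y\rangle\langle\phi_j,\phi_1\rangle\le0.$$
In particular, IMP fails on $s=e_1+\beta e_2$ whenever $\beta\Sigma_{12}\le0$.

The idea is that pruning makes the surviving irrelevant weights nearly equal in magnitude. The weights are inner products of the features with a single vector $u$, and equalising them pushes $u$ towards a multiple of $\phi_1$. This erases the advantage of the second feature.

To make this precise, write
$$\xi_i(x)=\sqrt n\,\langle\phi_i,x\rangle,\qquad H=\frac1\kappa\sum_{i\in A}\phi_i\phi_i^\top,\qquad u=H^{-1}y.$$
Then $\langle x,Hx\rangle=p^{-1}\sum_{i\in A}\xi_i(x)^2$, and any one basis contributes at most $\|x\|^2/\kappa$ to this sum. We have $H\preceq I$, with equality at the start. While $H$ is invertible, the weights are a fixed positive multiple of $\xi_i(u)$. We write $\theta=\min_{i\in A}|\xi_i(u)|$.

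Given a subspace $U$, let $u^\circ$ be the projection of $u$ onto $U$ in the inner product defined by $H$. Equivalently, $\langle x,Hu^\circ\rangle=\langle x,y\rangle$ for all $x\in U$. Put
$$v=u-u^\circ,\qquad E=\langle v,Hv\rangle.$$
The proof tracks $E$, using Lemmas 10–12 from the appendix. A prime denotes the value after one more iteration.

*Proof of Theorem 9.* Suppose IMP reaches a state satisfying the hypotheses of Lemma 12. That lemma leads to a state where every surviving feature has $\langle\phi_j,\phi_1\rangle\ne0$, and its weight has the sign of this number. Since $H$ only decreases, it is bounded below throughout. By Lemma 11, each surviving weight also has its initial sign, which is that of $\langle\phi_j,y\rangle$. This gives the claim about feature $j$. The last assertion follows because $\langle\phi_2,y\rangle=\beta+\Sigma_{12}$ has the sign of $\beta$.

In case (ii), Lemma 12 applies at the start with $\lambda=1$. In case (i), we show that it applies within $p/2$ iterations. The lemma needs at most $p/12$ more.

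*Two classes of features.* Changing the sign of a feature does not affect pruning, so assume $\beta>0$. Let $X$ be the union of the one or two bases containing $\phi_1$ and $\phi_2$. Choose signs outside $X$ so that $\xi_i(\phi_1)=1$, and split these features into $N_\pm$ according to whether $\xi_i(\phi_2)=\pm1$.

The vectors $a_\pm=(\phi_1\pm\phi_2)/2$ are orthogonal, with $\|a_\pm\|^2=\frac12+O(\delta)$. Outside $X$, the function $i\mapsto\xi_i(a_\pm)$ is the indicator of $N_\pm$. Hence $m_\pm=|A\cap N_\pm|/p$ starts at $\frac12+O(\delta)$.

Set $m_*=(1-\beta)/(2+2\beta)$ and fix a small $\eta\in(0,\frac12-m_*)$. Consider the run up to and including the first state at which either $m_-\le m_*+\eta$ or $n^{3/2}$ features of $N_+$ have been removed. For large $n$ this takes at most $p/2$ iterations. Throughout, $m_+=\frac12+O(\delta)$ and $m_-\ge m_*$. Below, $c$ and $C$ are positive constants depending only on $\beta$.

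*Conditioning.* Let $x\perp a_-$ be a unit vector, and put $b=\langle x,a_+\rangle=\langle x,\phi_1\rangle=\langle x,\phi_2\rangle$. Lemma 10 gives
$$\frac1p\sum_{i=1}^p\xi_i(a_+)^2\xi_i(x)^2=\tfrac12+2b^2+O(\delta).$$
Features 1 and 2 together contribute $b^2+O(\delta)$. The rest of $X$ contributes $O(1/n)$, and $N_-$ contributes nothing. So $p^{-1}\sum_{N_+}\xi_i(x)^2\ge\frac12-O(\delta)$. By (6), this sum is still at least $1/3$ after $n^{3/2}$ features are removed.

Now write an arbitrary vector as $z=\zeta a_-+x$ with $x\perp a_-$. Summing over $A\cap N_+$ and over $A\cap N_-$ gives, respectively,
$$\langle z,Hz\rangle^{1/2}\ge\|x\|/\sqrt3,\qquad \langle z,Hz\rangle^{1/2}\ge|\zeta|\sqrt{m_*}-\|x\|.$$
Thus $H\succeq\lambda I$ for some $\lambda>0$ depending only on $\beta$.

*IMP prunes mostly from $N_-$.* Take $U=\operatorname{span}(a_+,a_-)$ and write $u^\circ=t_+a_++t_-a_-$. In the inner product defined by $H$, the Gram matrix of $a_+,a_-$ is $\operatorname{diag}(m_+,m_-)+O(1/n)$. Since $y=(1+\beta)a_++(1-\beta)a_-$,
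$$t_\pm=\frac{1\pm\beta}{2m_\pm}+O(\delta). \tag{5}$$
As $m_-\ge m_*+\eta-1/p$, we have $t_+^2-t_-^2\ge c\eta$ for large $n$.

The identity $\langle a_-,Hv\rangle=0$ gives $p^{-1}\sum_{A\cap N_-}\xi_i(v)=O(\|v\|/n)$, the error coming from $X$. Bounding a minimum by an average,
$$\theta^2\le\frac1{pm_-}\sum_{i\in A\cap N_-}\big(t_-+\xi_i(v)\big)^2\le t_-^2+CE+C/n^2.$$
If feature $i$ is pruned, Lemma 11 therefore gives
$$p(E'-E)\le CE+C/n+C\,\mathbf 1\{i\in X\}-c\eta\,\mathbf 1\{i\in N_+\}.$$
Initially $u=y\in U$, so $E=0$. Since $|X|\le2n$, the discrete Grönwall inequality gives $E\le C/n$ throughout. Summing the last display and using $E\ge0$ then shows that at most $Cn/\eta$ features of $N_+$ are removed.

For large $n$ this is less than $n^{3/2}$. The stage must therefore end with $m_-=m_*+\eta+O(1/p)$. By (5), $|t_+-t_-|\le C(\eta+\delta)$ at that time. Since $a_++a_-=\phi_1$,
$$\|u-t_+\phi_1\|\le C(\eta+\delta).$$
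Also $\langle y,\phi_1\rangle=1+O(\delta)$. As $\lambda$ does not depend on $\eta$, Lemma 12 applies once $\eta$ is small and $n$ is large. ∎

So on every pair of features, IMP fails on at least one of the signals $e_1\pm\beta e_2$. It fails on both if the two features are orthogonal. Basis pursuit recovers every signal with $k<(1+\sqrt n)/2$ on the same design, and the first round of IMP itself identifies both features.

Part (ii) covers larger supports. Suppose $s_1=1$, $\|s\|_1\le1+\varepsilon_0$ and $s_{\min}>\delta\|s\|_1$. Then recovery requires $s_j\Sigma_{1j}>0$ for every $j\in S$. At most one of the $2^{k-1}$ choices of signs has this property.

## 5 Discussion

With a singular covariance, IMP can depart from the alignment heuristic even when the features are as incoherent as possible and the targets are noiseless. We have computed exactly how much overparameterisation it is guaranteed to tolerate on incoherent tight frames, and how much incoherence it needs on general designs.

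We have not decided whether IMP recovers the remaining sign pattern on Kerdock frames, or whether any design attains the bound of Theorem 8 up to logarithmic factors. Our analysis of the trajectory also relies on removing one weight at a time. It would be useful to know whether the collapse in Theorem 9 persists when a fixed proportion is removed in each round.

## Appendix A: Estimates for Kerdock Frames

We use the notation of Section 4.

**Lemma 10.** For all $x,z\in\mathbb R^n$,
$$\frac1p\sum_{i=1}^p\xi_i(x)^2\xi_i(z)^2=\frac n\kappa\Big(\tfrac12\|x\|^2\|z\|^2+\langle x,z\rangle^2\Big).$$
In particular $p^{-1}\sum_i\xi_i(x)^4\le3\|x\|^4$, and for every $D\subseteq[p]$,
$$\frac1p\sum_{i\in D}\xi_i(x)^2\le\sqrt{3|D|/p}\;\|x\|^2. \tag{6}$$

*Proof.* The traceless matrices that are diagonal in a given basis form a space of dimension $n-1$. The spaces of different bases are orthogonal, because $\langle\phi_i,\phi_j\rangle^2=1/n$ across bases. Their dimensions sum to $n(n+1)/2-1$, so they span the traceless symmetric matrices. For unit $x,z$, Parseval's identity applied to $xx^\top-I/n$ and $zz^\top-I/n$ gives
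$$\langle x,z\rangle^2-\frac1n=\sum_i\langle\phi_i,x\rangle^2\langle\phi_i,z\rangle^2-\frac\kappa n.$$
This is the stated identity. The other claims follow from $n<2\kappa$ and Cauchy–Schwarz. ∎

**Lemma 11.** Suppose $H\succeq\lambda I$ with $\lambda\kappa\ge3$, and IMP removes feature $i$. Then every surviving weight keeps its sign, and zero weights stay zero. Moreover, for any subspace $U$,
$$p(E'-E)\le\Big(1+\frac2{\lambda\kappa}\Big)\theta^2-\xi_i(u^\circ)^2.$$

*Proof.* Let $h=\langle\phi_i,H^{-1}\phi_i\rangle/\kappa\le1/(\lambda\kappa)$. The Sherman–Morrison formula gives
$$u'=u+\frac{\langle\phi_i,u\rangle}{\kappa(1-h)}H^{-1}\phi_i.$$
Hence $|\xi_j(u')-\xi_j(u)|\le\theta/2\le|\xi_j(u)|/2$ for all $j\in A$, which proves the first claim.

The same formula shows that $\langle y,u\rangle$ increases by $\theta^2/(p(1-h))$. Applied to the compression of $H$ to $U$, it shows that $\langle y,u^\circ\rangle$ increases by at least $\xi_i(u^\circ)^2/p$. Finally, $E=\langle y,u\rangle-\langle y,u^\circ\rangle$. ∎

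**Lemma 12.** For each $\lambda\in(0,1]$ there is $\varepsilon>0$ such that the following holds for large $n$. Suppose $\frac12\le\langle y,\phi_1\rangle\le2$, and IMP reaches a state with $H\succeq\lambda I$ and $\operatorname{dist}(u,\mathbb R\phi_1)\le\varepsilon$. Then within $\lambda^2p/12$ further iterations it reaches a state with $H\succeq\lambda I/2$ and
$$\xi_j(u)\,\langle\phi_j,\phi_1\rangle>0\quad\text{for all }j\in A.$$

*Proof.* Constants depend only on $\lambda$. By (6), $H\succeq\lambda I/2$ during these iterations. Take $U=\mathbb R\phi_1$. Then $u^\circ=t\phi_1$ with
$$t=\frac{\langle y,\phi_1\rangle}{\langle\phi_1,H\phi_1\rangle}\in[1/2,\,4/\lambda],$$
and $E\le\|v\|^2\le2E/\lambda$. At the start $E\le\varepsilon^2$. Let $X$ be the basis containing $\phi_1$. Choose signs so that $\xi_i(\phi_1)=1$ outside $X$, and write $\nu_i=\xi_i(v)$.

*A negative drift.* The lower bound on $H$, Lemma 10 and the identity $\langle\phi_1,Hv\rangle=0$ give, respectively,
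$$\frac1p\sum_{A\setminus X}\nu_i^2\ge\frac\lambda4\|v\|^2,\qquad \frac1p\sum_{A\setminus X}\nu_i^4\le3\|v\|^4,\qquad \Big|\frac1p\sum_{A\setminus X}\nu_i\Big|\le\frac{\|v\|}\kappa.$$
By Hölder's inequality, the first two imply $p^{-1}\sum_{A\setminus X}|\nu_i|\ge c\|v\|$. By the third, the negative terms alone satisfy such a bound. Terms below $-1/2$ contribute at most $2\|v\|^2$ to it.

So there is a constant $E_*>0$ such that, whenever $E\le E_*$, some $j\in A\setminus X$ has $-1/2\le\nu_j\le-c\|v\|$. Since $\xi_j(u)=t+\nu_j$, we get $\theta\le t-c\sqrt E$. If feature $i$ is pruned, Lemma 11 now gives
$$p(E'-E)\le-c\sqrt E+C/n+C\,\mathbf 1\{i\in X\}.$$
Sum this over consecutive states with values $E_0,\dots,E_L$, using $L\le p$ and $|X|=n$:
$$E_L+\frac cp\sum_{l<L}\sqrt{E_l}\le E_0+C/n. \tag{7}$$
For small $\varepsilon$ and large $n$, induction with (7) keeps $E\le E_*$ throughout. Thus (7) holds on every stretch of these iterations.

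*Convergence.* If $E_0\ge1/n$, then (7) forces $E$ below $E_0/4$ within $Cp\sqrt{E_0}$ iterations. Repeating this and summing a geometric series, we reach $E<1/n$ within $C\varepsilon p$ iterations. Apply (7) once more to the next $\lfloor\lambda^2p/48\rfloor$ iterations. At one of them $\sqrt E\le C/n$, and so
$$\max_j|\xi_j(v)|\le\sqrt n\,\|v\|\le C/\sqrt n. \tag{8}$$

*Removing the orthogonal features.* While a bound of the form (8) holds, features orthogonal to $\phi_1$ have $|\xi_j(u)|\le C/\sqrt n$. All others have $|\xi_j(u)|\ge1/4$, with the sign of $\langle\phi_j,\phi_1\rangle$. IMP therefore prunes an orthogonal feature if one survives.

For such a step $\theta^2\le n\|v\|^2$, so Lemma 11 gives $E'\le(1+C/n)E$. There are fewer than $n$ orthogonal features, so (8) persists, with a larger constant, until all of them are gone. The resulting state is as required. The number of iterations used is at most $C\varepsilon p+\lambda^2p/48+n$, which is below $\lambda^2p/12$ for small $\varepsilon$ and large $n$. ∎
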